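# The tenfold way for integrable matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many commuting Hermitian matrices linear in a real parameter can exist in each of the ten Altland–Zirnbauer symmetry classes. We consider families with no parameter-independent unitary symmetry, and assign the class by the time-reversal, particle-hole and chiral symmetries shared by all members. In rank $r\ge3$ the largest number of independent members is $r$ in classes AI, BDI, CI, AIII and CII, $r-1$ in classes A, C, D and DIII, and $r-2$ in class AII. Exactly five classes therefore admit maximal (type-1) integrability, and symplectic families begin at type 3. We also construct, in basis-independent form, all type-1 families of rank $r\ge2$ with a chiral symmetry. They are either rational or elliptic.

## I. Introduction

Random matrix theory sorts Hamiltonians by their discrete symmetries. Time reversal gives Dyson's three classes [1], and particle-hole and chiral symmetries extend them to ten [2]. A chaotic system can belong to any of these. The purpose of this work is to find out how far the same is true of integrable systems.

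We use the notion of an integrable matrix developed in Refs. [3–8]. An *integrable family* is a real vector space of traceless Hermitian matrices $H(u)=T+uV$ that commute with each other at every real $u$. The family must be *irreducible*: the only $u$-independent complex matrices that commute with all its members are multiples of the identity. We write $n$ for its dimension. An $N\times N$ family has $n\le N-1$ and is of type $M=N-n$. We do not require a family to contain all commuting partners of its members.

Let us recall what is known. Shastry [4] and Owusu, Wagh and Yuzbashyan [5] constructed the type-1 families. Up to multiples of the identity, the real symmetric ones are

$$
H^0_{jk}=\gamma_j\gamma_k\frac{d_j-d_k}{\varepsilon_j-\varepsilon_k},\qquad
H^0_{jj}=ud_j-\sum_{k\ne j}\gamma_k^2\frac{d_j-d_k}{\varepsilon_j-\varepsilon_k},
\tag{1}
$$

where the $d_j$ label the members. They commute with the reduced Hamiltonian $\Lambda(u)=\gamma\gamma^\dagger+uE$, $E=\mathrm{diag}(\varepsilon_j)$, and $H^0(0)\gamma=0$. The eigenvalues of $\Lambda$ and $H^0$ are $u\lambda$ and $\eta^0$, where

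$$
u=\sum_j\frac{\gamma_j^2}{\lambda-\varepsilon_j},\qquad \eta^0=\sum_j\frac{\gamma_j^2d_j}{\lambda-\varepsilon_j}.
\tag{2}
$$

Real symmetric families of higher type were obtained in Ref. [6], which also conjectured a correspondence with Riemann surfaces. Closely related commuting matrices appear in the theory of determinantal representations of curves [9–11]. Yuzbashyan, Shastry and Scaramazza [8] built type-1 ensembles from orthogonal, unitary and symplectic random data, and suggested that the correspondence might extend to all ten classes.

However, a family can have more symmetry than the data from which it is built. It was already noticed in Ref. [5] that a complex type-1 family becomes real after a change of phases. This raises a question that seems not to have been considered: *how many integrals can a family have before it is forced out of its symmetry class?*

More specifically, a family may commute with an antiunitary $\mathcal T$, anticommute with an antiunitary $\mathcal C$, or anticommute with a unitary $\mathcal S$, all independent of $u$. By Schur's lemma each is unique up to a phase if it exists, so every family belongs to exactly one class of Table I. Note that we count only integrals that share the symmetries. In class D, for example, these are the integrals quadratic in the fermions.

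Let $\kappa=2$ if $\mathcal T^2=-1$ and $\kappa=1$ otherwise, and let the Hilbert space have complex dimension $\kappa N$. The *rank* is $r=N-1$ in classes AI, A and AII. In the other seven it is defined by $N=2r+\nu$, where $\nu$ counts protected zero modes. In classes BDI, AIII and CII we have $\nu=|\mathrm{Tr}\,\mathcal S|/\kappa$, and in the rest $\nu$ is the parity of $N$. We define the type as $M=r+1-n$.

**Table I.** A dash in a symmetry column means that the symmetry is absent.

| Class | $\mathcal T^2$ | $\mathcal C^2$ | $\mathcal S$ | allowed $\nu$ | $n_{\max}$ |
|---|---|---|---|---|---|
| AI | $+1$ | – | – | | $r$ |
| A | – | – | – | | $r-1$ |
| AII | $-1$ | – | – | | $r-2$ |
| BDI | $+1$ | $+1$ | yes | $0,\dots,r$ | $r$ |
| AIII | – | – | yes | $0,\dots,r$ | $r$ |
| CII | $-1$ | $-1$ | yes | $0,\dots,r$ | $r$ |
| CI | $+1$ | $-1$ | yes | $0$ | $r$ |
| C | – | $-1$ | – | $0$ | $r-1$ |
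| D | – | $+1$ | – | $0,1$ | $r-1$ |
| DIII | $-1$ | $+1$ | yes | $0,1$ | $r-1$ |

**Theorem 1.** *Every integrable family of rank $r\ge2$ has $n\le n_{\max}$. For every class, every $r\ge3$ and every allowed $\nu$, some family has $n=n_{\max}$.*

**Theorem 2.** *Every type-1 family of rank $r\ge2$ with a chiral symmetry is unitarily equivalent to a rational family, Eqs. (11) and (12), or to an elliptic family, Eqs. (13) and (14). The elliptic case occurs only for $\nu=0$ and $\kappa=1$.*

We prove the bounds in Sects. II–IV and attain them in Sect. V. Section VI gives the constructions of Theorem 2.

## II. Properties common to all classes

Commutation of two members at all $u$ means

$$
[V_1,V_2]=[T_1,T_2]=0,\qquad [T_1,V_2]=[T_2,V_1].
$$

These relations survive invertible real linear changes of the pair $(T,V)$. We can therefore move any real $u_0$ to infinity.

A member that vanishes at one real $u$, or has $V=0$, is proportional to a $u$-independent symmetry and is zero. Counting joint eigenvalues of the $V$-parts gives $n\le r$. Here we use that in the last seven classes the nonzero joint eigenvalues come in at most $r$ opposite pairs.

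In classes BDI, AIII and CII each member is given by an $(r+\nu)\times r$ block $D(u)$. At generic $u$ the range of a generic member contains those of all the others. The ranges of all blocks thus span at most $2r$ dimensions, and irreducibility gives $\nu\le r$.

When $\kappa=2$ we may view the members as $N\times N$ quaternion matrices, with scalars acting on the right. If all entries lie in $\mathbb R+\mathbb R\mathbf i$ in some orthonormal basis, the family is reducible. Indeed, it commutes with the matrix $\mathbf i\mathbb 1$, which has complex eigenvalues $\pm i$.

The joint eigenvalues and eigenspaces are analytic in real $u$ [12]. Let $p$ label a joint level at $u=u_p$, with eigenspace $\mathcal E_p$, and let $\eta(p)$ be the eigenvalue of $H$ on it. "Generic" values of $u$ or $p$ are those outside a finite set. For $\psi_p\in\mathcal E_p$ and $\psi_q\in\mathcal E_q$,

$$
\big(\eta(p)-\eta(q)\big)\langle\psi_p|\psi_q\rangle=(u_p-u_q)\langle\psi_p|V|\psi_q\rangle .
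\tag{3}
$$

Also, at generic $u$ the compression of $V$ to an eigenspace of $H(u)$ is $d\eta/du$ times the identity.

Finally we borrow a device from Livšic's theory of commuting operators [9]. The matrix $\Gamma=V_2T_1-V_1T_2$ is Hermitian by the commutation relations, and it equals $V_2H_1(u)-V_1H_2(u)$. Its range lies in $\mathcal K=\mathrm{ran}\,V_1+\mathrm{ran}\,V_2$. The orthogonal projection $\chi_p$ of $\psi_p$ onto $\mathcal K$ therefore satisfies

$$
\big(\eta_1(p)V_2-\eta_2(p)V_1-\Gamma\big)\chi_p=0 .
\tag{4}
$$

Our strategy is as follows. When $n$ is large we can choose $V_1$ and $V_2$ of low rank. Equation (4) is then so small that it has an extra symmetry, and Eq. (3) carries this symmetry to the whole family.

## III. Classes A and AII

In this section we count dimensions over $\mathbb C$ in class A and over the quaternions $\mathbb H$ in class AII. We freely add $(a+bu)\mathbb 1$ to the members.

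Suppose a member has $V_1\ge0$ and $V_1\ne0$. Then no eigenvalue of $H_1(u)$ is a constant $c$. Otherwise the formula for $d\eta_1/du$ shows that at generic $u$

$$
\ker(H_1(u)-c)=\ker V_1\cap\ker(T_1-c).
$$

This would be a proper $u$-independent subspace preserved by all members. Hence every $\eta_1$ increases strictly with $u$, and at generic $u$ the matrix $V_1$ is injective on each eigenspace of $H_1(u)$.

If moreover $V_1=\gamma\gamma^\dagger$ has rank one, then $H_1(u)$ is nondegenerate at generic $u$. Take its eigenbasis at one such point and rescale the basis vectors so that $\gamma$ is real. Then $H_1(u)$ is real for all $u$. So is every other member, being a real polynomial in $H_1(u)$ at generic $u$. This is impossible in both classes.

For $n=N-1$ the $V$-parts and the identity span all real diagonal matrices, including one of rank one. We thus recover the observation of Ref. [5] and obtain $n\le r-1$ in classes A and AII.

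It remains to exclude $n=N-2$ in class AII, where $N\ge3$. Now the $V$-parts and the identity span the matrices $\mathrm{diag}(d_j)$ with $\sum_j x_jd_j=0$, for some real $x\neq0$ with $\sum_j x_j=0$. No $x_j$ vanishes, since there is no $V$-part of rank one. After relabeling and a possible change of sign, $x_1,x_3>0>x_2$. Choose

$$
V_1=\mathrm{diag}(1/x_1,-1/x_2,0,0,\dots),\qquad V_2=\mathrm{diag}(0,-1/x_2,1/x_3,0,\dots).
$$

Then $V_1\ge0$ and $\mathcal K=\mathbb H^3$. Rescaling the three basis vectors by unit quaternions makes $\Gamma_{12}$ and $\Gamma_{23}$ real. A further common rescaling makes $\Gamma_{13}$ complex.

Equation (4) now involves a complex Hermitian $3\times3$ matrix. Its determinant is a cubic in $\eta_1,\eta_2$ with leading part proportional to $\eta_1\eta_2(\eta_1-\eta_2)$. The cubic has no repeated factor, so it has finitely many singular points. At all its other zeros the kernel is one-dimensional.

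Since $\eta_1$ increases strictly, generic $p$ avoids the singular points. The map $\psi_p\mapsto\chi_p$ is injective, so $\mathcal E_p$ is one-dimensional and we can choose $\psi_p$ with $\chi_p\in\mathbb C^3$. By Eq. (3) for $H_1$, the overlap $\langle\psi_p|\psi_q\rangle$ is complex whenever $\eta_1(p)\ne\eta_1(q)$.

Use the normalized $\psi_q$ at one generic $u_0$ as a basis. At generic $u$ the spectra of $H_1(u)$ and $H_1(u_0)$ are disjoint, so all $\psi_p$ have complex components. All members are then complex matrices, and the family is reducible. Thus $n\le r-2$ in class AII.

## IV. Type-1 families with a symmetric spectrum

Consider now a family with $n=r\ge2$ in one of the last seven classes. Dimensions in this section are complex.

### A. Riemann surfaces and zero modes

Because $n=r$, at every real $u$, and at infinity, there are exactly $2r$ distinct nonzero joint levels, each of multiplicity $\kappa$. Choose a basis $H_1,\dots,H_r$ of the family such that $V_j$ has eigenvalues $\pm1$ on a space $\mathcal K_j$ of dimension $2\kappa$ and vanishes on $\mathcal K_j^\perp$. The $\mathcal K_j$ are mutually orthogonal. Let $P_j$ project onto $\mathcal K_j$.

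Continued to complex $u$, the nonzero levels form connected compact Riemann surfaces $X_a$. Over $u=\infty$ these have $2r$ unramified points $p_j^\pm$, near which

$$
\eta_k=\pm\delta_{jk}u+O(1).
\tag{5}
$$

The functions $\eta_k$ have no other poles. Reversing the signs of all $\eta_k$ defines an involution $\sigma$, which exchanges $p_j^+$ and $p_j^-$.

Each $X_a$ is mapped to itself by $\sigma$. Otherwise, for a suitable member $H=\sum\pm H_j$, summed over the points of $X_a$ at infinity, the function $\eta-u$ has no poles on $X_a$. Likewise $\eta+u$ has no poles on $\sigma X_a$, and $\eta$ has none on the other surfaces. All eigenvalues of $H(u)$ are then linear in $u$.

We now use an argument of Motzkin and Taussky [13]. Comparing the $u^2$ terms of $\mathrm{Tr}\,H(u)^2$ gives $\mathrm{Tr}\,V^2=\sum(d\eta/du)^2$, so $V$ has no off-diagonal elements in an eigenbasis of $H(u)$. Hence $[T,V]=0$. The eigenspaces of $H(u)$ at generic $u$ are then constant, contrary to irreducibility.

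The indices $j$ therefore split into sets $I_a$ of sizes $r_a$, with $p_j^\pm\in X_a$ for $j\in I_a$. For $j\notin I_a$ the function $\eta_j$ is constant and $\sigma$-odd on $X_a$, so it vanishes there. For real $u$, let $\mathcal R_a(u)$ be the sum of the eigenspaces belonging to $X_a$, and put

$$
\mathcal G_a=\bigcap_u\mathcal R_a(u),\qquad \mathcal H_a=\sum_u\mathcal R_a(u).
$$

Note that $\mathcal G_a\perp\mathcal H_b$ for $a\ne b$.

Fix $j\in I_a$. The matrix $H_j(u)$ vanishes on $\mathcal R_a(u)^\perp$, which is its whole kernel at generic $u$. These spaces span $\mathcal G_a^\perp$. Equation (3) with $\eta=0$, together with continuity, shows that the form $\langle\cdot|V_j|\cdot\rangle$ vanishes on $\mathcal G_a^\perp$. The form has signature $(\kappa,\kappa)$, so $V_j\mathcal G_a^\perp$ has dimension at most $\kappa$. Since $T_j=-uV_j$ on $\mathcal R_a(u)^\perp$, we obtain

$$
H_j(u)\,\mathcal G_a^\perp\subset V_j\mathcal G_a^\perp\subset\mathcal G_a,\qquad
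\mathcal R_a(u)=\mathcal G_a\oplus\ell_a(u),\quad\dim\ell_a(u)\le\kappa .
\tag{6}
$$

The last sum is orthogonal, and $\ell_a(u)$ is invariant under those of $\mathcal T,\mathcal C,\mathcal S$ that exist. This leaves two cases.

(i) Some $\ell_a$ is zero. Then $\mathcal R_a$ is constant and must be the whole Hilbert space. There is a single surface, and $\nu=0$.

(ii) Every $\ell_a(u)$ has dimension $\kappa$.

### B. Classes C, D and DIII

In Appendix A we prove the following for classes C, D, DIII and CII. *If $r_a\ge2$, there is an operator $\Theta$ on $\mathcal H_a$ that preserves every $\mathcal E_p$ with $p\in X_a$ over real $u$. In classes C and D it is antiunitary. In classes DIII and CII it is unitary, commutes with $\mathcal T$ and $\mathcal S$, and squares to $-1$.*

In case (i), $\Theta$ commutes with the whole family. It is a time reversal in classes C and D, and a nontrivial unitary symmetry in classes DIII and CII. Case (i) is thus impossible in all four. Case (ii) is impossible in class C, since an antiunitary operator with $\mathcal C^2=-1$ preserves no line.

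Consider case (ii) in classes D and DIII. For each $a$ we construct a unitary $\Sigma_a$ that is the identity on $\mathcal G_a^\perp$ and anticommutes with the $H_j$, $j\in I_a$.

If $r_a=1$, then $\dim\mathcal G_a=\kappa$. The compression of $H_j$ to $\mathcal G_a$ is a scalar, by Kramers degeneracy when $\kappa=2$. It anticommutes with $\mathcal C$, so it is zero. By Eq. (6) we can take $\Sigma_a=-1$ on $\mathcal G_a$.

If $r_a\ge2$, take $\Theta\mathcal C$ in class D and $\Theta\mathcal S$ in class DIII. This unitary on $\mathcal H_a$ anticommutes with the $H_j$ and preserves $\mathcal G_a$ and each $\ell_a(u)$. It acts on $\ell_a(u)$ as a scalar. That is clear in class D. In class DIII, $\mathcal T$ anticommutes with $\mathcal S$ (normalized by $\mathcal S^2=1$), so $\ell_a(u)$ consists of two lines of opposite chirality exchanged by $\mathcal T$. On these lines $\Theta$ has opposite eigenvalues $\pm i$, and the product $\Theta\mathcal S$ is again a scalar.

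The scalar is a continuous function of $u$ and an eigenvalue of a fixed matrix, so it is constant. Divide by it and extend by the identity on $\mathcal H_a^\perp$ to obtain $\Sigma_a$.

For $j\notin I_a$ the matrix $H_j$ vanishes on $\mathcal G_a$ and commutes with $\Sigma_a$. Therefore $\Sigma=\prod_a\Sigma_a$ anticommutes with the whole family. In class D this is a forbidden chiral symmetry. In class DIII, Schur's lemma gives $\Sigma\propto\mathcal S$. But $\Sigma$ is the identity on $\ell_a(u)$, where $\mathcal S$ has both signs.

We conclude that $n\le r-1$ in classes C, D and DIII. This proves all the bounds of Theorem 1.

## V. Families with the largest number of integrals

### A. Rings and their gluing

Consider a ring with sites $|0\rangle,\dots,|m-1\rangle$, and let $Q|l\rangle=|l+1\rangle$, $Q|m-1\rangle=0$. For $s>0$, threading a $u$-dependent flux gives the unitary shift

$$
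Z=Q+\frac{u-is}{u+is}\,|0\rangle\langle m-1|.
$$

The matrices

$$
H(u)=(u+is)\sum_{l=1}^{m-1}c_lZ^l=\sum_{l=1}^{m-1}\Big[(u+is)c_lQ^l+\text{h.c.}\Big],\qquad c_{m-l}=c_l^*,
\tag{7}
$$

are Hermitian, linear in $u$, and commute. This *full ring* has $n=m-1$. For even $m$, keeping only odd $l$ gives the *odd ring*, which has $n=m/2$ and anticommutes with the sublattice sign $(-1)^l$.

In both cases the complex span of the members contains $(u+is)Z$ and its adjoint. Hence $Q$ and $Q^\dagger$ lie in the span of the coefficient matrices, and the rings are irreducible.

The $m$ joint eigenvalues of the full ring span $m-1$ dimensions, so their vanishing sum is their only linear relation. For $m\ge3$ they are therefore distinct and nonzero, and no two are opposite.

We now glue such objects along a common site. Let $\mathbb K$ be $\mathbb C$ or $\mathbb H$. A *core* is a real vector space of pairs $(h(u),b)$, with $h(u)$ Hermitian and linear in $u$ on a $\mathbb K$-space $\mathcal G$, and $b\in\mathcal G$. We require that the matrices

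$$
\begin{pmatrix}0&\sqrt{u^2+s^2}\;b^\dagger\\ \sqrt{u^2+s^2}\;b&h(u)\end{pmatrix}
\tag{8}
$$

commute and have no common kernel at generic $u$. We also require that the vectors $b$ generate $\mathcal G$ under the $h(u)$. We need three kinds of core, each available for every $s$.

*Rings.* Changing the phase of $|0\rangle$ brings Eq. (7) to the form (8), with $b=\sum_l c_l|l\rangle$. The core is invariant under $|l\rangle\mapsto|m-l\rangle$ combined with complex conjugation. We write it in a basis where it is real, chosen for the odd ring to respect the sublattices. It then serves for either $\mathbb K$.

*A site.* Take the real multiples of $h=b=1$.

*A triangle.* Let $\iota$ be an imaginary unit of $\mathbb K$, and let $A_l$ be the real $3\times3$ matrix of $v\mapsto e_l\times v$. Take the real multiples of

$$
h=h_0+uh_1=\iota(A_1+uA_2),\qquad b=\iota(e_1+e_3).
$$

The matrix (8) is $\iota$ times a real antisymmetric matrix with Pfaffian $\pm\sqrt{u^2+s^2}$. The vectors $b,h_0b,h_1b$ span $\mathcal G$, and $b^\dagger h_0^2h_1b=-\iota$.

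To glue $k$ cores, choose a $k\times k$ anti-Hermitian matrix $K$ and a $\mu\times k$ matrix $Y$ of rank $\mu\geq0$ such that

$$
K^\dagger K+Y^\dagger Y=\mathrm{diag}(s_a^2).
$$

The columns $\xi_a(u)=x_a+uy_a$ of $\binom{u+K}{Y}$ are then orthogonal, with squared norms $u^2+s_a^2$. In all our examples $x_a$ and $y_a$ are linearly independent. On $\mathbb K^{k+\mu}\oplus\bigoplus_a\mathcal G_a$ define, for each pair $(h,b)$ of core $a$ with $s=s_a$,

$$
\hat H^{(a)}(u)=h(u)+b\,\xi_a(u)^\dagger+\xi_a(u)\,b^\dagger .
\tag{9}
$$

This is linear in $u$, and it equals the matrix (8) on the subspace $\xi_a(u)\mathbb K\oplus\mathcal G_a$. These subspaces are mutually orthogonal, so all the matrices (9) commute.

Let a $\mathbb K$-linear $\Omega$ commute with all of them. Both $\Omega$ and $\Omega^\dagger$ preserve the joint ranges $\xi_a(u)\mathbb K\oplus\mathcal G_a$. They therefore preserve the intersection $\mathcal G_a$ of these ranges over $u$, and each line $\xi_a(u)\mathbb K$.

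Independence of $x_a$ and $y_a$ forces $\Omega\xi_a(u)=\xi_a(u)\omega_a$ with a constant $\omega_a$, and $\Omega^\dagger$ acts likewise with $\omega_a^*$. Since $\hat H^{(a)}\xi_a=(u^2+s_a^2)b$, we also have $\Omega b=b\,\omega_a$. Using $K_{aa'}=y_a^\dagger x_{a'}$ we find

$$
\omega_aK_{aa'}=K_{aa'}\omega_{a'},\qquad [\omega_a,\,b^\dagger wb]=0,
\tag{10}
$$

where $w$ is any product of coefficient matrices of core $a$.

If Eq. (10) forces all $\omega_a$ to equal one central element of $\mathbb K$, then $\Omega$ is a scalar, because the $x_a,y_a$ span $\mathbb K^{k+\mu}$ and the $b$ generate the cores. The family is then irreducible. For $\mathbb K=\mathbb H$ this includes irreducibility over $\mathbb C$, since the complex commutant is the complexification of the quaternionic one.

For $\mathbb K=\mathbb C$, the same argument applied to an antiunitary symmetry shows that *time-reversal invariance requires all $K_{aa}$ and all $b^\dagger wb$ to be real.*

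### B. The ten classes

Let $r\ge3$. In each glued example below, irreducibility follows from Eq. (10). We write

$$
K_0=\begin{pmatrix}i&1\\-1&-i\end{pmatrix},\qquad K_0^\dagger K_0=2 .
$$

*Classes AI and CI.* Take the full ring with $m=r+1$ and the odd ring with $m=2r$, respectively. Both commute with the time reversal given by $|l\rangle\mapsto|m-1-l\rangle$ and conjugation. The first has an asymmetric joint spectrum. In the second, $\mathcal T$ anticommutes with $\mathcal S=(-1)^l$, so $\mathcal C^2=-1$.

*Class A.* Take one full ring with $m=r$, and $K=i$, $Y=1$. Then $N=r+1$ and $n=r-1$. There is no time reversal because $K_{11}$ is not real, and the joint spectrum is asymmetric.

*Class AII.* For $r\ge4$, glue a full ring with $m=r-2$ to a site, using

$$
K=\begin{pmatrix}\mathbf i&1\\-1&\mathbf j\end{pmatrix},\qquad Y=(1,\ \mathbf i+\mathbf j),
$$

and subtract traces. Then $N=r+1$ and $n=r-2$. Here $\omega_1=\omega_2$ commutes with $\mathbf i$ and $\mathbf j$, so it is real. The member coming from the site has a nonzero eigenvalue of multiplicity $N-2>N/2$, which excludes $\mathcal C$ and $\mathcal S$.

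For $r=3$ take the single matrix with $V=\mathrm{diag}(-6,1,2,3)$. Let the nonzero entries of $T$ be $T_{12}=T_{13}=T_{14}=1$, $T_{23}=\mathbf i$, $T_{24}=\mathbf j$ and their conjugates.

*Classes AIII, CII and BDI.* Glue $k$ odd rings with $2r$ sites in total, and take $\mu=\nu$. Let $\mathcal S$ be the sublattice sign on the cores and $+1$ on $\mathbb K^{k+\nu}$. The family has $N=2r+\nu$, $n=r$ and $\mathrm{Tr}\,\mathcal S=\kappa\nu$. Unless stated otherwise, $K^2=-1$ and $Y=(\mathbb 1_\nu,0)$. Let $J$ be the $r\times r$ matrix of ones.

- For AIII take $k=r$ and $K=i(1-2J/r)$. Its diagonal is not real.
- For CII take $k=r$ and $K=\mathbf i+(\mathbf j-\mathbf i)J/r$. Each $\omega_a$ commutes with $K_{aa}$ and with a product $K_{aa'}K_{a'a''}K_{a''a}\propto\mathbf j-\mathbf i$, so it is real.
- For BDI take $k=2\lfloor r/2\rfloor$ and a real orthogonal antisymmetric $K$ with $K_{a1}\ne0$ for all $a>1$. This covers every case except odd $\nu=r$. In that case take $k=r$, a real antisymmetric $K$ with nonzero off-diagonal entries, and $Y=(s^2+K^2)^{1/2}$ with $s>\|K\|$.

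*Class C.* Glue two copies of the full ring with $m=r$, using $K=K_0$ and $\mu=0$. Keep only the differences $\hat H^{(1)}-\hat H^{(2)}$ with equal coefficients $c_l$. Then $N=2r$ and $n=r-1$.

Let $\mathcal C$ be conjugation followed by $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, acting both on $\mathbb C^2$ and on the pair of cores. It commutes with $K_0$, so it exchanges $\hat H^{(1)}$ and $\hat H^{(2)}$, and $\mathcal C^2=-1$. The $2r$ joint eigenvalues of the differences are distinct. Any operator commuting with them thus commutes with $\hat H^{(1)}$ and $\hat H^{(2)}$ separately. Our criteria give irreducibility and, since $K_{11}=i$, the absence of time reversal.

*Classes D and DIII.* Glue a triangle to an odd ring with $m=2r-4$. Take $\mu=\nu$, with $Y=(0,1)$ if $\nu=1$. Then $N=2r+\nu$ and $n=r-1$. Let $\Pi$ be the sublattice sign on the ring core and $+1$ elsewhere.

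- For D take $\iota=i$ and $K=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. The triangle member is imaginary and the ring members are real. Hence $\Pi$ times conjugation is a particle-hole symmetry with $\mathcal C^2=1$. The value $b^\dagger h_0^2h_1b=-i$ excludes time reversal.
- For DIII take $\iota=\mathbf j$ and $K=K_0$, with $i$ read as $\mathbf i$. Then $\omega_1=\omega_2$ commutes with $\mathbf i$ and $\mathbf j$. The quaternion matrix $\mathbf i\Pi$ anticommutes with all members and squares to $-1$, so $\mathcal C=\mathcal T\,\mathbf i\Pi$ has $\mathcal C^2=1$.

This completes the proof of Theorem 1.

## VI. Rotationally invariant construction of chiral type-1 families

### A. Rational families

Choose $k$ real type-1 families of the form (1), of sizes $r_a\geq1$ with $\sum_a r_a=r$. Each is specified by a nondegenerate real symmetric $E_a$ and a real unit vector $\gamma_a$ orthogonal to none of its eigenvectors. Choose also numbers $\Delta_a>0$.

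Let $\Lambda$, $E$, $H^0$ and $\Delta$ be the corresponding block-diagonal matrices. Let $R(u)$ be any complex or quaternion matrix linear in $u$ with

$$
R(u)^\dagger R(u)=\Lambda(u)^2+u^2\Delta^2 .
\tag{11}
$$

The family is

$$
H(u)=\begin{pmatrix}0&D(u)\\ D(u)^\dagger&0\end{pmatrix},\qquad D(u)=\frac{R(u)H^0(u)}{u},
\tag{12}
$$

where $H^0$ runs over all $r$ parameters $d_j$.

Equation (11) at $u=0$ and $H^0(0)\gamma_a=0$ give $R(0)H^0(0)=0$, so $D$ is linear in $u$. The matrices $H^0$ commute with each other and with $R^\dagger R$. Hence $D_1^\dagger D_2$ and $D_1D_2^\dagger$ are symmetric under $1\leftrightarrow2$, and the matrices (12) commute. They span $r$ dimensions, and their nonzero levels are $\pm\eta^0\sqrt{\lambda^2+\Delta_a^2}$, with $\lambda$ and $\eta^0$ from Eq. (2). For special parameters the family may be reducible.

Equation (11) is easy to solve. Let $G$ be the $r\times k$ matrix with columns $\gamma_a$. Comparing powers of $u$ gives $R=FG^T+uR_1$ with

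$$
F^\dagger F=\mathbb 1,\qquad R_1^\dagger R_1=E^2+\Delta^2,\qquad R_1^\dagger F=EG+GK,
$$

where $K$ is a $k\times k$ anti-Hermitian matrix. Any $K$ that makes this Gram matrix of $(F,R_1)$ positive semidefinite is allowed, and it fixes $R$ up to a change of basis.

### B. Elliptic families

Let $t>0$. Let $u(z)$ be an elliptic function of order $r$, with periods $1/2$ and $it$, that is real or infinite exactly on the lines $\mathrm{Im}\,z\in(t/2)\mathbb Z$. We work on the torus $\mathbb C/(\mathbb Z+it\mathbb Z)$, where $u$ has $2r$ simple poles. The derivative $u'$ has opposite signs on the two real circles.

For real $\phi$, let the Hilbert space consist of the meromorphic functions with at most simple poles at those of $u$ and with

$$
f(z+1)=e^{i\phi}f(z),\quad f(z+it)=-f(z),\qquad
\langle f|g\rangle=\sum_{u(z)=u_0}\frac{f(z)^*g(z)}{|u'(z)|}.
\tag{13}
$$

A function with these multipliers and no poles vanishes. By the Riemann–Roch theorem [14] the space has dimension $2r$. A function in it is fixed by its residues, or equally by its values over any real $u_0$.

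The inner product does not depend on the real number $u_0$. To see this, put $f^\sharp(z)=f(z^*)^*$, which equals $f^*$ on one circle and $-f^*$ on the other. Up to sign, the sum in Eq. (13) is that of the residues of $f^\sharp g\,dz/(u(z)-u_0)$ over $u_0$. The remaining residues, at the poles of $u$, do not depend on $u_0$.

The members are labeled by the functions $\eta$ on the torus that are real on the real line, have at most simple poles at those of $u$, and obey $\eta(z+1/2)=-\eta(z)$. These form an $r$-dimensional real space. Define $T$ and $V$ by

$$
\eta f=Tf+u\,Vf .
\tag{14}
$$

Here $Vf$ is fixed by matching the double poles. On the values over $u_0$, the matrix $T+u_0V$ acts as multiplication by $\eta$. The members are therefore Hermitian and commute, and they anticommute with $\mathcal Sf(z)=e^{-i\phi/2}f(z+1/2)$. The phase $\phi$ acts as a flux. For $\phi=0$ and $\phi=\pi$ the map $f\mapsto f^\sharp$ is a time reversal.

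The description through line bundles follows the method of Refs. [10, 11]. In Appendix B we show that these two constructions give all chiral type-1 families.

## VII. Discussion

We found the largest number of integrals compatible with each of the ten symmetry classes, for all ranks $r\ge3$. Five classes allow type 1, four begin at type 2, and the symplectic class begins at type 3. A family with more integrals acquires an additional $u$-independent symmetry.

This bears on the ensembles of Ref. [8]. Their type-1 families belong to the orthogonal class whether the data are real, complex or quaternion, the last case giving two identical copies. The Dyson index affects the distribution of the parameters but not the symmetry. A unitary ensemble in the strict sense needs $M\ge2$, and a symplectic one needs $M\ge3$.

On the other hand, the real data $(\gamma,E,V)$ of Ref. [8] and a number $\Delta>0$ already define a type-1 ensemble of class CI, through $R=\Lambda+iu\Delta$ in Eq. (12). Class CII behaves differently. By Sect. IV its type-1 families of rank $r\geq2$ fall under case (ii) and consist of parts coupled only through the spaces $\ell_a(u)$.

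Two problems remain open. One is to parametrize all families with $n=n_{\max}$ in classes C, D, DIII and AII, where we have given only examples. The other is whether the level statistics near zero energy distinguish the chiral type-1 classes, as they do for random matrices.

## Appendix A: Two members fix the symmetry of a Riemann surface

We construct the operator $\Theta$ used in Sect. IV B. Let $r_a\ge2$, and let the class be C, D, DIII or CII.

The ratios of the $\eta_j$, $j\in I_a$, are not constant on $X_a$. At some point over a real $u_0$, therefore, the vectors $(\eta_j)$ and $(d\eta_j/du)$ are not parallel. Move $u_0$ to infinity, and choose the basis of Sect. IV anew so that this point is $p_1^+$. In the new parameter $\tilde u$ a level becomes

$$
\tilde u\,\eta(u_0+1/\tilde u)=\tilde u\,\eta(u_0)+\eta'(u_0)+O(1/\tilde u).
$$

Hence $w=\eta_2(p_1^+)\ne0$ for some second index in $I_a$, which we call 2. We drop the tilde and put $w'=\eta_1(p_2^+)$.

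Apply $P_1$ to $H_2\psi_p=\eta_2\psi_p$ and let $p\to p_1^\pm$. This gives $P_1T_2P_1=wV_1$, and similarly $P_2T_1P_2=w'V_2$. On $\mathcal K_1\oplus\mathcal K_2$, therefore,

$$
\Gamma=\begin{pmatrix}-w&B\\ B^\dagger&w'\end{pmatrix}.
$$

Eliminating $P_2\psi_p$ from Eq. (4) gives $W_pP_1\psi_p=0$ for generic $p\in X_a$, where

$$
W_p=w-\eta_2V_1-\frac{B(\eta_1V_2+w')B^\dagger}{\eta_1^2-w'^2}.
$$

The matrix $\Gamma$ commutes with those of $\mathcal T,\mathcal C,\mathcal S$ that exist. Thus $V_1$ and $BV_2B^\dagger$ anticommute with $\mathcal C$ and are traceless. It follows that $\mathrm{Tr}\,W_p\to2\kappa w\neq0$ as $p\to p_1^+$, so $W_p\ne0$ for generic $p$.

The kernel of $W_p$ then has complex dimension at most $\kappa$, by Kramers degeneracy when $\kappa=2$. Also $P_1$ is injective on $\mathcal E_p$, because $d\eta_1/du\ne0$. Hence, for generic $p\in X_a$ over real $u$,

$$
P_1:\mathcal E_p\to\ker W_p\quad\text{is a bijection.}
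\tag{A1}
$$

We next find a symmetry of $V_1$, $V_2$ and $B$. For $j=1,2$ choose a unit vector $e_j$ with $V_je_j=e_j$.

In classes C and D use the bases $e_j,\mathcal Ce_j$ of $\mathcal K_j$. The matrix $B$ is fixed by $Be_2=b_0e_1+b_1\mathcal Ce_1$. Multiplying $e_j$ by $e^{i\theta_j}$ changes the phases of $b_0$ and $b_1$ by $\theta_2-\theta_1$ and $\theta_2+\theta_1$. We can thus make $B$ real. Let $\Theta$ be complex conjugation in this basis.

In classes DIII and CII let $I$ be a unitary multiple of $\mathcal S$ that commutes with $\mathcal T$, so that $I^2=\pm1$. Use the quaternionic bases $e_j,Ie_j$. Now $B$ is fixed by $Be_2=e_1b_0+Ie_1b_1$. Rescaling $e_j$ by unit quaternions $q_j$ sends $b_l$ to $q_1^*b_lq_2$. We can make $b_0$ real and then $b_1$ complex. Let $\Theta$ be the matrix $\mathbf i\mathbb 1$ in this basis. It commutes with $\mathcal T$ and $\mathcal S$.

In all four classes $\Theta$ commutes with $V_1$ and $W_p$. By Eq. (A1) it defines a map of each generic $\mathcal E_p$ to itself.

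Equation (3) for $H_1$ shows that these maps preserve the overlaps $\langle\psi_p|\psi_q\rangle$, or conjugate them in the antiunitary case, whenever $\eta_1(p)\ne\eta_1(q)$. By continuity this holds for all generic $p,q$. The maps therefore extend to a single unitary or antiunitary operator on the span $\mathcal H_a$, and by continuity it preserves every $\mathcal E_p$. In the unitary case the relations with $\mathcal T$ and $\mathcal S$, and $\Theta^2=-1$, carry over through $P_1$.

## Appendix B: Chiral type-1 families are rational or elliptic

We prove Theorem 2, using the notation of Sect. IV and standard facts about Riemann surfaces [14]. By Theorem 1 the class is BDI, CI, AIII or CII.

Let $\omega$ be a $\sigma$-odd holomorphic differential on $X_a$, and let $j\in I_a$. The differential $\eta_j\omega$ is even, so its residues at $p_j^\pm$ are equal. They sum to zero, so $\omega$ vanishes at $p_j^\pm$. Any real $u$ can be moved to infinity, and hence $\omega=0$.

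Thus $X_a$ and $X_a/\sigma$ have the same genus $g$. By the Riemann–Hurwitz formula $\sigma$ has $2-2g$ fixed points, so $g$ is 0 or 1. Complex conjugation acts on $X_a$, commutes with $\sigma$, and fixes exactly the points over real or infinite $u$.

**Some surface has genus one.** For complex $u_0$, let $\mathcal A$ be the algebra of germs of holomorphic functions on $X_a$ along the fiber over $u_0$, taken modulo $u-u_0$. Since $\sigma$ has no fixed points, the odd part of $\mathcal A$ has dimension $r_a$, contains an invertible element, and generates $\mathcal A$.

The $\eta_j$, $j\in I_a$, are independent in $\mathcal A$. Indeed, if a combination $\eta$ vanishes there, then $\eta/(u-u_0)$ is odd and has no poles, so it is zero. The $\eta_j$ therefore span the odd part and generate $\mathcal A$.

In particular, some complex combination of these $H_j$ has nonzero eigenvalues at all points of $X_a$ over $u_0$, while its other eigenvalues vanish identically. The spectral projector belonging to $X_a$ is thus holomorphic at every $u_0$, and at infinity. It is constant, so we are in case (i). By Sect. IV B the class is not CII. Hence $\kappa=1$, $\nu=0$, and there is a single surface $X$.

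The real points separate $X$ according to the sign of $\mathrm{Im}\,u$. So $X=\mathbb C/(\mathbb Z+it\mathbb Z)$, with conjugation $z\mapsto z^*$. The involution $\sigma$ is a translation that preserves both halves, which forces $\sigma z=z+1/2$. The functions $u$ and $\eta$ are then those of Sect. VI B.

Let $\psi(z)$ be a meromorphic row vector with $\psi H=\eta\psi$ for all members, and put $f_v=\psi v$ for each state $v$. Then

$$
\eta f_v=f_{Tv}+uf_{Vv}.
\tag{B1}
$$

The $f_v$ generate a line bundle $\mathcal N$ on $X$. By Eq. (B1) their classes modulo $u-u_0$ form an $\mathcal A$-module. It contains a generator, so it is the whole $2r$-dimensional restriction of $\mathcal N$ to the fiber. The same holds at infinity, where the $2r$ eigenvectors are independent.

The direct image of $\mathcal N$ on the $u$-sphere is therefore the trivial bundle, with the $f_v$ as its sections. The Riemann–Roch theorem gives $\deg\mathcal N=2r$. A line bundle of degree zero on a torus is given by multipliers of modulus one. After rescaling $\psi$, the $f_v$ are thus exactly the functions with some multipliers $e^{i\phi},e^{i\phi'}$ and at most simple poles at those of $u$.

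It remains to identify $\phi'$ and the inner product. Put $\psi^\sharp(z)=\psi(z^*)^\dagger$ and $\rho=u'/(\psi\psi^\sharp)$. Completeness of the eigenvectors, continued to complex $u_0$, reads

$$
\langle v|v'\rangle=\sum_{u(z)=u_0}\frac{\rho\,f_v^\sharp f_{v'}}{u'} .
$$

Near any finite fiber, the $f_{v'}$ span all local holomorphic functions with coefficients holomorphic in $u$, and the $f_v^\sharp$ have no common zero. So $\sum\rho g/u'$ is holomorphic in $u_0$ for every local holomorphic $g$.

Suppose $\rho$ had a pole at a point where $u=u_1+\zeta^e$ in a local coordinate $\zeta$. Choose $g$ with $\rho g\,dz=d\zeta/\zeta$ near that point and $g=0$ near the rest of the fiber. The sum would be $1/(u_0-u_1)$, a contradiction. At the poles of $u$, both $u'$ and $\psi\psi^\sharp$ have poles of order exactly two. Hence $\rho$ is entire, with multipliers of modulus one, and is constant.

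Now $\psi\psi^\sharp$ equals $|\psi|^2$ on one real circle and $e^{i\phi'}|\psi|^2$ on the other, while $u'$ changes sign. So $e^{i\phi'}=-1$, and the inner product is that of Eq. (13) up to a positive factor. Equation (B1) is Eq. (14).

**All surfaces have genus zero.** We work over $\mathbb C$, or over $\mathbb H$ in class CII. In case (ii), each $\ell_a(u)$ has a definite chirality, independent of $u$ by continuity. If two of these chiralities differ, the corresponding $\mathcal H_a$ are orthogonal. Irreducibility thus makes them all equal, say positive, and gives $\sum_a\mathcal H_a$ as the whole space.

In both cases (i) and (ii), therefore, the negative chirality space is the orthogonal sum of the $u$-independent spaces $\mathcal G_a^-=\mathcal R_a(u)\cap\ker(\mathcal S+1)$, of dimensions $r_a$.

Fix $a$. On the sphere $X_a/\sigma$ choose a real coordinate $\lambda$ with $u=0$ at $\lambda=\infty$. All preimages of real or infinite $u$ are real and simple, so $u(\lambda)$ is monotonic between its poles. After rescaling $\lambda$ it has the form (2), with $\sum\gamma_j^2=1$.

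The fixed points of $\sigma$ have all $\eta_j=0$, so they do not lie over real $u$. A shift of $\lambda$ puts them at $\pm i\Delta_a$. The odd functions with the poles allowed by Eq. (5) are then $\eta=\eta^0\sqrt{\lambda^2+\Delta_a^2}$, with $\eta^0$ as in Eq. (2) and arbitrary $d_j$.

The negative chirality components $\varphi_\lambda$ of the eigenvectors at given $u$ form an orthogonal basis of $\mathcal G_a^-$, and $D_i^\dagger D_j\varphi_\lambda=\eta_i\eta_j\varphi_\lambda$. The products $\eta_i\eta_j$ span all functions

$$
\frac{(\lambda^2+\Delta_a^2)\,P(\lambda)}{\prod_j(\lambda-\varepsilon_j)^2},\qquad \deg P\le2r_a-2 .
$$

Since $u(i\Delta_a)$ is not real, there are real $\alpha,\beta$ such that $u\lambda-\alpha-\beta u$ vanishes at $\pm i\Delta_a$. This function lies in the above span. The Hermitian operator on $\mathcal G_a^-$ defined by $\Lambda_a(u)\varphi_\lambda=u\lambda\varphi_\lambda$ is therefore a polynomial in $u$.

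Its eigenvalues behave as $u\varepsilon_j$ at infinity and tend to $1,0,\dots,0$ as $u\to0$. Hence $\Lambda_a=\gamma_a\gamma_a^\dagger+uE_a$. Choose an eigenbasis of $E_a$ in which $\gamma_a$ is real. Comparing characteristic equations identifies its components, up to sign, with the $\gamma_j$ of Eq. (2). The matrix (1) then acts on $\varphi_\lambda$ as $\eta^0$.

Let $R(u)$ be the block $D(u)$ of the member with all $d_j=1$ on all surfaces. Its levels are $\pm u\sqrt{\lambda^2+\Delta_a^2}$, which gives Eq. (11). Any other member satisfies $D\varphi_\lambda=(\eta^0/u)R\varphi_\lambda$, which is Eq. (12). This proves Theorem 2.
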